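# The smallest eigenvalue of the deep ReLU NTK at sublinear width: sharp bounds for separated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the smallest eigenvalue of the neural tangent kernel (NTK) of a deep ReLU network depends on the width when the input dimension $d$ is fixed. Let the hidden layers have width $m$, let the data be $\delta$-separated on the sphere, and put $N=\delta^{-(d-1)}$. We prove that, up to logarithmic factors, the eigenvalue is at least $\delta(1+N/m)^{-3/(d-2)}$ whenever $m\ge N^{1/2+1/(4d-6)}$. Every such dataset with order $N$ points attains this bound. A network with far fewer neurons than data points therefore has an invertible kernel, but its conditioning is worse than at infinite width by an exact power of the number of points per neuron. The proof combines a local inversion of the hemisphere transform with a bound on the size of activation boundaries.

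## 1 Introduction

The NTK (Jacot et al., 2018) is the Gram matrix of the parameter gradients of a network at its $n$ training inputs. Its smallest eigenvalue measures how far the parameters of the linearized network must move to fit the least favorable labels. It also sets the rate in many convergence proofs for gradient descent (Du et al., 2019; Oymak and Soltanolkotabi, 2020).

For random data in high dimension, about $n$ parameters can already make this eigenvalue as large as it is for very wide networks (Montanari and Zhong, 2022; Bombari et al., 2022). Karhadkar, Murray and Montúfar (2024) took up arbitrary $\delta$-separated data in a dimension that need not grow. For deep ReLU networks they obtained a lower bound of order $\delta^4$ when the first layer has about $n\delta^{-4}$ neurons, and an upper bound that does not depend on the data. Their results do not reach networks with more weights than data points but fewer neurons than data points. We find the order of the eigenvalue on most of this range.

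Fix an input dimension $d\ge3$ and a depth $L\ge3$. All $L-1$ hidden layers have width $m$, the output is scalar, and the weight matrices $W_1,\dots,W_L$ have independent standard Gaussian entries. With $\sigma(t)=\max(t,0)$, the network is
$$\phi_0(x)=x,\qquad \phi_l(x)=\sqrt{2/m}\,\sigma(W_l\phi_{l-1}(x)),\qquad f(x)=W_L\phi_{L-1}(x).$$
This is the normalization of Karhadkar et al. Let $\dot\sigma(t)=\mathbf 1\{t>0\}$ and $\Sigma_l(x)=\operatorname{diag}\dot\sigma(W_l\phi_{l-1}(x))$. Starting from $A_0=I$ and $b_L=1$, define
$$A_l(x)=\sqrt{2/m}\,\Sigma_l(x)W_lA_{l-1}(x),\qquad b_l(x)=\sqrt{2/m}\,\Sigma_l(x)W_{l+1}^Tb_{l+1}(x).\tag{1}$$
Then $\phi_l(x)=A_l(x)x$ and $\nabla_{W_l}f(x)=b_l(x)\otimes\phi_{l-1}(x)$. For data $x_1,\dots,x_n\in\mathbb S^{d-1}$ the NTK is $K_{ik}=\langle\nabla f(x_i),\nabla f(x_k)\rangle$, with the gradient taken over all weights. The data are *$\delta$-separated* if $\|x_i-x_k\|\ge\delta$ for $i\ne k$. Antipodal pairs are allowed. Such a dataset has at most a constant times $N=\delta^{-(d-1)}$ points.

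**Main contributions.**

- Theorem 1 shows that every $\delta$-separated dataset has $\lambda_{\min}(K)=\tilde\Omega\big(\delta(1+N/m)^{-3/(d-2)}\big)$ once $m=\tilde\Omega(N^{1/2+1/(4d-6)})$.
- Theorem 9 gives a matching upper bound, valid for all datasets simultaneously. When $n\asymp N$, the two combine to give
$$\lambda_{\min}(K)=\tilde\Theta\Big(n^{-1/(d-1)}\min\{1,m/n\}^{3/(d-2)}\Big).$$
For such data, linear width is necessary and sufficient, up to logarithms, to reach the infinite-width order $\delta$.
- Theorem 2 treats uniformly random data. It gives the exact order $n^{-2/(d-1)}$ at linear width and a lower bound at sublinear width.

Section 2 reviews earlier work. Sections 3 and 4 present the lower and upper bounds, and the appendices contain the full proofs.

**Notations.** We write $D=d-1$, $\Lambda=\log m$ and $\hat v=v/\|v\|$. Integrals over the sphere use the uniform probability measure, and $|S|$ is the measure of $S$. Constants $C$ depend only on $d$ and $L$, and $m$ is assumed to exceed such a constant. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ or $a=\tilde O(b)$ for $|a|\le\Lambda^Cb$. A quantity is *negligible* if it decays faster than every power of $m$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We intersect polynomially many such events without comment.

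## 2 Related work

**Prior work on the NTK.** At infinite width, the spectrum of the ReLU NTK on the sphere decays like that of the Laplace kernel at every fixed depth (Geifman et al., 2020; Bietti and Bach, 2021). Finite-width spectra have been computed in limits where the input dimension grows (Fan and Wang, 2020; Benigni and Paquette, 2025). The regularity estimates in Appendix A are of a familiar kind; see Allen-Zhu et al. (2019) and Buchanan et al. (2021).

**Prior work on the smallest eigenvalue of the NTK.** Nguyen et al. (2021) treat deep ReLU networks with one layer of nearly linear width. Montanari and Zhong (2022) reach sublinear width for shallow networks, and Bombari et al. (2022) do so for deep networks with smooth activations. All three assume random data of growing dimension.

The closest work is that of Karhadkar et al. (2024), from which we take the problem and the use of the hemisphere transform. For $n\asymp N$, their deep bound is $\tilde\Omega(\delta^4)$ at first-layer width $\tilde\Omega(n^{1+4/(d-1)})$. Unlike ours, it permits narrow later layers and tracks the dependence on $d$. Song (2026), as reported by Becchetti et al. (2026), proved the sharp dimension-free bound $\delta/\sqrt{\log n}$ for the infinite-width shallow kernel. Becchetti et al. show that one random layer of threshold units attains this bound at width $\tilde O(n/\delta)$. Both finite-width results compare the kernel with its expectation. Theorem 9 shows that such a comparison fails at sublinear width.

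Several of our tools come from elsewhere. Leverage bounds for random features are due to Bach (2017) and Avron et al. (2017). Repeated fitting of a residual with new neurons is used for memorization by Bubeck et al. (2020). Our estimate for zero sets uses local nondeterminism (Berman, 1973) and the stopping argument behind Khas'minskii's lemma.

## 3 Lower bounds at sublinear width

**Theorem 1.** *There is $C=C(d,L)$ with the following property. Let $\delta\in(0,1]$, let $x_1,\dots,x_n\in\mathbb S^{d-1}$ be $\delta$-separated, and define*
$$N=\delta^{-(d-1)},\qquad \lambda=\delta\Big(1+\frac Nm\Big)^{-3/(d-2)}.$$
*If $m\ge N^{(d-1)/(2d-3)}\log^Cm$, then with probability at least $1-m^{-10}$,*
$$\lambda_{\min}(K)\ge\lambda/\log^Cm.$$

The proof is completed in Appendix C.6. The exponent in the width condition equals $\frac12+\frac1{4d-6}$. It is $2/3$ for $d=3$, $3/5$ for $d=4$ and $9/17$ for $d=10$. No exponent below $1/2$ is possible, because the network has $O(m^2)$ parameters.

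Random data have a few unusually close pairs, so their separation overstates their density. The same proof keeps these two quantities apart.

**Theorem 2.** *Let $n\ge2$ and let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$. If $m\ge\max\{n^{(d-1)/(2d-3)},n^{2/(d-1)}\}\log^Cm$, then with probability at least $1-1/\log m$,*
$$n^{-2/(d-1)}(1+n/m)^{-3/(d-2)}\lessapprox\lambda_{\min}(K)\lessapprox n^{-2/(d-1)}.$$

### 3.1 Proof outline for Theorem 1

Divide the faces of $[-1,1]^d$ into dyadic cubes of side $\ell=2^{-j}$ and project them radially onto the sphere. Assign boundary points so as to obtain nested partitions, and call the pieces *cells of side $\ell$*. They have diameter at most $\sqrt d\,\ell$ and measure of order $\ell^D$.

For a dyadic $\eta$, let $\delta_i=\min\{\eta,\min_{k\ne i}\|x_i-x_k\|\}$. A dataset, fixed or random but independent of the weights, is *$\eta$-spread* if the following holds. For every fixed union $S$ of cells of side $\eta$ and every $\epsilon\le\eta$, w.o.p.
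$$\#\{i:x_i\in S,\ \delta_i\le\epsilon\}\lessapprox1+|S|(\epsilon/\eta^2)^D.\tag{2}$$
Put $T=\Lambda^{C_0}$, where $C_0$ is a large constant chosen last. Until Appendix C.6, the constants hidden in $\lessapprox$ do not depend on $C_0$. Both theorems follow from the next statement.

**Proposition 3.** *Let $0<\delta\le\eta\le s\le1/T$, with $\eta$ and $s$ dyadic, and suppose that*
$$R:=\max\{\eta^{-D}s^{D-1},\delta^{-1}\}\le m/T,\qquad s^{-D}\le m/T.\tag{3}$$
*If the data are $\eta$-spread then, outside an event of negligible probability, $\delta$-separation implies $\lambda_{\min}(K)\gtrapprox\delta s^3$.*

We call the cells of side $s$ *blocks*. A block holds up to about $\eta^{-D}s^D$ data points and is crossed by the activation boundaries of about $ms$ neurons. The first condition in (3) says that these neurons outnumber the points.

We use only the gradient with respect to $W_{L-1}$. Write $\phi=\phi_{L-2}$ and $\mathbf 1_u(x)=\dot\sigma(u\cdot\phi(x))$. Moving a row $u$ of $W_{L-1}$ in direction $a$ changes the outputs, to first order, by a multiple of
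$$F_ua=\big(\mathbf 1_u(x_i)\,a\cdot\phi(x_i)\big)_{i\le n}.$$
The factor $a\cdot\phi$ will select a block, and the factor $\mathbf 1_u$ will separate the points inside it.

**1) Invert the hemisphere transform locally.** Let $\gamma$ be the standard Gaussian density and let $\nu\le1/2$ be the constant in (6) below. For $r\in[1/m,1]$ put $\varrho=\nu r$ and
$$\omega_r(t)=\cos(\Lambda t/\varrho)\,e^{-t^2/(2\varrho^2)},\qquad\psi_r=-\omega_r'/\gamma,\qquad\chi_r=\omega_r''/\gamma.$$

**Lemma 4.** *Let $p,q$ be unit vectors, $c=p\cdot q$, and $w$ a standard Gaussian vector. Then*
$$\mathbb E\,\psi_r(w\cdot p)\dot\sigma(w\cdot q)=\kappa_r(c),\qquad\mathbb E\,\chi_r(w\cdot p)\sigma(w\cdot q)=c\,\kappa_r(c),$$
*where*
$$\kappa_r(c)=\frac{\varrho c}{\sqrt{1-c^2+\varrho^2c^2}}\exp\Big(-\frac{\Lambda^2}2\cdot\frac{1-c^2}{1-c^2+\varrho^2c^2}\Big).$$
*Moreover $\mathbb E\psi_r(w\cdot p)^2\lessapprox r^{-1}$ and $\mathbb E\chi_r(w\cdot p)^2\lessapprox r^{-3}$. If $1-c^2\ge\varrho^2$, the conditional expectations of $\psi_r(w\cdot p)$ and $\chi_r(w\cdot p)$ given $w\cdot q$ are negligible.*

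A bump of width $r$ thus has squared cost $r^{-1}$ when built from steps and $r^{-3}$ when built from ReLUs. These costs produce the factors $\delta$ and $s^3$.

**2) Bound the size of the activation boundaries.** The boundaries are rough at small scales, but they have the covering numbers of a hypersurface.

**Lemma 5.** *Let $1\le l\le L-2$ and $g=w\cdot\phi_l$, with $w$ an independent standard Gaussian vector. W.o.p., for all dyadic $T/m\le\rho\le\ell\le1$, every cell of side $\ell$ contains $\tilde O((\ell/\rho)^{D-1})$ cells of side $\rho$ whose closure meets $\{g=0\}$.*

**3) Build a bump for each block.** For a function $h$ on the data and a block $B$, let $\|h\|_B$ be the maximum of $|h|$ plus $s$ times its Lipschitz constant, both taken over the data in $B$. Set $\|h\|_\square^2=\sum_B\|h\|_B^2$. In the next two lemmas we assume the hypotheses of Proposition 3 and work on the event that the data are $\delta$-separated.

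**Lemma 6.** *W.o.p., every block $B$ has a vector $q_B\in\mathbb R^m$ with $\|q_B\|^2\lessapprox s^{-3}$ such that $h_B=q_B\cdot\phi$ is at least $1/2$ on the data in $B$ and $\|h_B\|_\square\lessapprox1$.*

Sampling the formula in Lemma 4 once leaves too much noise away from $B$. We cancel the smooth part of this noise with further neurons.

**4) Fit the labels block by block.** In the Euclidean norm, the contribution of one neuron is too large for concentration at sublinear width. We use a norm that charges it essentially only along its activation boundary.

**Lemma 7.** *W.o.p. over the data and $W_1,\dots,W_{L-2}$, there is a Hilbert norm on $\mathbb R^n$ with $\|y\|_*^2\lesssim\|y\|^2/\delta$ and the following property. Whenever $\|y\|_*=1$, there is a function $a(u)\in\mathbb R^m$ of a standard Gaussian vector $u$ such that*
$$\mathbb E\langle F_ua(u),y\rangle_*\ge\tfrac12,\qquad\mathbb E\|a(u)\|^2\lessapprox s^{-3},\qquad\mathbb E\|F_ua(u)\|_*^2\lessapprox R.$$

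**5) Pass to finitely many neurons.** The last step turns second-moment bounds for each label vector into a bound for all label vectors at once.

**Lemma 8.** *Let $F_1,\dots,F_k$ be i.i.d. linear maps from $\mathbb R^m$ to an $n$-dimensional Hilbert space. Suppose that for each unit vector $y$ some random vector $a$ satisfies $\mathbb E\langle F_1a,y\rangle\ge1/2$, $\mathbb E\|a\|^2\le\alpha$ and $\mathbb E\|F_1a\|^2\le\beta$. Then $\frac1k\sum_jF_jF_j^*\succeq I/(16\alpha)$ with probability at least $1-ne^{-k/(64\beta)}$.*

## 4 From lower bounds to an exact law

The loss at sublinear width cannot be avoided, even by choosing the data after seeing the weights.

**Theorem 9.** *With probability at least $1-m^{-10}$, simultaneously for all $n\ge2$ and all $x_1,\dots,x_n\in\mathbb S^{d-1}$,*
$$\lambda_{\min}(K)\lessapprox n^{-1/(d-1)}\Big(1+\frac nm\Big)^{-3/(d-2)}.$$

**Corollary 10.** *In the setting of Theorem 1, suppose that $n\asymp\delta^{-(d-1)}$, as holds for every maximal $\delta$-separated set. With probability at least $1-3m^{-10}$,*
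$$\lambda_{\min}(K)=\tilde\Theta\big(\delta(1+n/m)^{-3/(d-2)}\big),\qquad\frac{\lambda_{\max}(K)}{\lambda_{\min}(K)}=\tilde\Theta\big(n^{d/(d-1)}(1+n/m)^{3/(d-2)}\big).$$

For example, on $\mathbb S^2$ the eigenvalue has order $m^3n^{-7/2}$ for widths between $n^{2/3}$ and $n$, and order $n^{-1/2}$ for larger widths. The condition number is, up to a constant, the number of steps that constant-step gradient descent on the linearized network needs to halve the residual for the worst labels.

### 4.1 Proof outline for Theorem 9

The obstruction is local: one crowded cap is enough.

**Lemma 11.** *W.o.p. the following holds for all datasets and all $1/m\le\rho\le s\le1$. If a cap of radius $s$ contains at least $\Lambda^Cms$ disjoint pairs of data points, each at distance at most $\rho$, then $\lambda_{\min}(K)\lessapprox\rho s^3$.*

Only about $ms$ neurons change state on the cap. As a result, the gradients on the cap lie in a space of dimension $\tilde O(ms)$, up to a remainder whose increments over distance $\rho$ have squared norm $\tilde O(\rho s^3)$. With more pairs than dimensions, the main part can be cancelled. The pigeonhole principle supplies such a cap in any dataset. Appendix D gives the details.

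## 5 Conclusion

**Summary and implications.** In fixed dimension, a deep ReLU network has an invertible NTK on separated data at widths far below the number of points. For densely packed data, the price in conditioning is the factor $(n/m)^{3/(d-2)}$, up to logarithms, at every fixed depth. The exponent tends to zero as $d$ grows, which is consistent with its absence from high-dimensional results.

**Limitations.** We do not prove the lower bound for widths between $N^{1/2}$ and $N^{1/2+1/(4d-6)}$. The bounds in Theorem 2 match only from linear width on. Theorem 1 is optimal in terms of $\delta$ and $m$, but it need not be tight for datasets with far fewer than $N$ points. The powers of the logarithm depend on $d$ and $L$, and all statements concern initialization.

**Future work.** The missing range comes from the condition $s^{-D}\le m/T$, which lets one layer resolve the whole sphere at scale $s$. Resolving a single activation boundary should need only about $s^{1-D}$ neurons, which corresponds to $m\approx\sqrt N$. We therefore conjecture that the same law holds down to that width.

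## A Background material

### A.1 Concentration bounds

We use the scalar Bernstein and Chernoff inequalities, and the fact that $\|W_l\|\lesssim\sqrt m$ w.o.p. (Vershynin, 2018). We also use two inequalities for sums of matrices and vectors.

*Matrix Chernoff* (Tropp, 2012, Theorem 1.1). Let $Z_j$ be independent self-adjoint operators in dimension $n$, with $0\preceq Z_j\preceq\beta I$ and $\sum\mathbb EZ_j\succeq\mu I$. Then $\sum Z_j\succeq\mu I/2$ with probability at least $1-ne^{-\mu/(8\beta)}$.

*Nemirovski's inequality* (Dümbgen et al., 2010). Independent centered vectors $Y_j\in\mathbb R^M$ satisfy $\mathbb E\|\sum Y_j\|_\infty^2\lesssim\log(2M)\sum\mathbb E\|Y_j\|_\infty^2$.

If an event in two independent variables holds w.o.p., Markov's inequality shows that, w.o.p. in the first variable, its conditional probability is overwhelming. We use this when conditioning on earlier layers.

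### A.2 Geometry of the feature maps

Write $c_l(x,y)=\hat\phi_l(x)\cdot\hat\phi_l(y)$.

**Lemma 12.** *For $0\le l\le L-1$, the following hold w.o.p. over $W_1,\dots,W_l$, for all $x,y$ on the sphere.*

1. *We have $\|\phi_l(x)\|=1+\tilde O(m^{-1/2})$ and $c_l=c_l^\infty+\tilde O(m^{-1/2}\|x-y\|^2+m^{-10})$. Here $c_l^\infty$ is a deterministic function of $\|x-y\|$ with $1-c_l^\infty\asymp\|x-y\|^2$. For $l\ge1$, both $c_l$ and $c_l^\infty$ are nonnegative.*
2. *For $l\ge1$, only $\tilde O(mr)$ entries of $\Sigma_l$ are nonconstant on any cap of radius $r\ge1/m$.*
3. *We have $\|A_l(x)\|\lesssim1$ and $\|A_l(x)-A_l(y)\|^2\lessapprox\|x-y\|+1/m$.*

*Proof.* The case $l=0$ is trivial. The bounds on $\|W_l\|$ give $\|A_l\|\lesssim1$ and make every $\phi_l$ Lipschitz with constant $O(1)$.

Once the earlier activation patterns are fixed, $\Sigma_l(x)$ is determined by the signs of $m$ linear forms in $x$. Hence $A_l$ takes at most $m^C$ values. Given part 3 at level $l$, a union bound shows that an independent standard Gaussian vector $w$ satisfies, w.o.p. and for all $x,y$,
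$$\|A_l(x)^Tw\|\lessapprox1,\qquad\|(A_l(x)-A_l(y))^Tw\|^2\lessapprox\|x-y\|+1/m.\tag{4}$$

Now assume the lemma at level $l-1$ and condition on the first $l-1$ layers. Let $p=\hat\phi_{l-1}(x)$, $q=\hat\phi_{l-1}(y)$ and $t=\|p-q\|^2$. Put $p'=\sqrt{2/m}\,\sigma(W_lp)$ and define $q'$ likewise. Bernstein's inequality gives w.o.p.
$$\|p'\|^2=1+\tilde O(m^{-1/2}),\quad\|p'\|^2-\|q'\|^2=\tilde O(\sqrt{t/m}),\quad\|p'-q'\|^2=\upsilon(t)+\tilde O(t/\sqrt m).$$
By the arc-cosine formula (Cho and Saul, 2009), $\upsilon(0)=0$, $\upsilon(4)=2$ and $\upsilon'(t)=1-\arccos(1-t/2)/\pi$. So $\upsilon$ is increasing, concave and $1$-Lipschitz, and $t/2\le\upsilon(t)\le t$. The identity
$$\|p'-q'\|^2=(\|p'\|-\|q'\|)^2+\|p'\|\|q'\|(2-2c_l)$$
gives part 1 for fixed $x,y$, with $2-2c_l^\infty=\upsilon(2-2c_{l-1}^\infty)$. An $m^{-10}$-net extends it to all $x,y$.

Every row $w$ of $W_l$ satisfies (4) at level $l-1$. If its neuron changes state on a cap of radius $r$, then $|w\cdot\phi_{l-1}(z)|\lessapprox r$ at the point $z$ of a fixed $1/m$-net nearest the center. This has probability $\tilde O(r)$. Chernoff's inequality, applied for each $z$ and dyadic $r$, proves part 2. Finally,
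$$A_l(x)-A_l(y)=\sqrt{2/m}\,\big[(\Sigma_l(x)-\Sigma_l(y))W_lA_{l-1}(x)+\Sigma_l(y)W_l(A_{l-1}(x)-A_{l-1}(y))\big].$$
Part 2 and (4) bound the first term, and the induction hypothesis bounds the second. ∎

Along any segment with direction $e$, the derivative of $\phi_l$ is $A_le$ almost everywhere, and $A_l$ is constant on rays. So for $x,x'$ in a cap of radius $s\in[1/m,1]$ about $z$,
$$\|\phi_l(x)-\phi_l(x')-A_l(z)(x-x')\|\lessapprox s^{1/2}\|x-x'\|.\tag{5}$$
By part 1 there is a constant $\nu\in(0,1/2]$ such that, for $l\ge1$ and $\|x-y\|\ge1/m$,
$$1-c_l(x,y)^2\ge\nu^2\|x-y\|^2,\tag{6}$$
and likewise for $c_l^\infty$. For $l=0$ this holds with $\min_\pm\|x\pm y\|$ in place of $\|x-y\|$.

**Lemma 13.** *W.o.p., $\|b_l(x)\|\lesssim1$ and $\|b_l(x)-b_l(y)\|^2\lessapprox\|x-y\|+1/m$ for all $l$ and all $x,y$ on the sphere.*

*Proof.* The first bound follows from (1). Fix $z$, let $p=\hat\phi_l(z)$, and write $W_{l+1}=W_{l+1}pp^T+W_{l+1}(I-pp^T)$. Given the first $l$ layers, the second summand is Gaussian and independent of $b_{l+1}(z)$. Also $\|p\|_\infty\lessapprox m^{-1/2}$ and $\|W_{l+1}p\|\lesssim\sqrt m$. Hence $\|W_{l+1}^Tb_{l+1}(z)\|_\infty\lessapprox1$ w.o.p., and we impose this on a $1/m$-net. For a net point $z$,
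$$b_l(x)-b_l(z)=\sqrt{2/m}\,\big[(\Sigma_l(x)-\Sigma_l(z))W_{l+1}^Tb_{l+1}(z)+\Sigma_l(x)W_{l+1}^T(b_{l+1}(x)-b_{l+1}(z))\big].$$
Lemma 12(2) and downward induction on $l$ give the claim for $y=z$. The triangle inequality gives it in general. ∎

## B Preliminaries on hemisphere transforms

*Proof of Lemma 4.* By continuity we may assume $0<|c|<1$. Let $Z$ be standard normal and $\tau=\sqrt{1-c^2}/|c|$. Given $w\cdot p=t$, the variable $w\cdot q$ is distributed as $ct+\sqrt{1-c^2}\,Z$. Therefore
$$\frac{d}{dt}\mathbb E[\dot\sigma(w\cdot q)\mid t]=\operatorname{sgn}(c)\frac{\gamma(t/\tau)}\tau,\qquad\frac{d^2}{dt^2}\mathbb E[\sigma(w\cdot q)\mid t]=|c|\frac{\gamma(t/\tau)}\tau.$$
Integrating by parts, the two expectations equal $\operatorname{sgn}(c)\,\mathbb E\omega_r(\tau Z)$ and $|c|\,\mathbb E\omega_r(\tau Z)$. The formulas follow from
$$\mathbb E\cos(\Lambda vZ)e^{-v^2Z^2/2}=(1+v^2)^{-1/2}e^{-\Lambda^2v^2/(2(1+v^2))},\qquad v=\tau/\varrho.$$
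Since $\varrho\le1/2$, we have $r|\psi_r(t)|+r^2|\chi_r(t)|\lessapprox e^{-t^2/(4\varrho^2)}$. This gives the second moments.

Each of $\psi_r,\chi_r$ is the real part of $P(t)e^{i\Lambda t/\varrho}e^{-t^2(\varrho^{-2}-1)/2}$, where $P$ has degree at most two and coefficients at most $m^C$. Its conditional expectation is a value of its convolution with a Gaussian of variance $1-c^2\ge\varrho^2$. At frequency $\zeta$, the Fourier transform of the complex convolution is bounded by $m^C(1+\zeta^2)$ times
$$e^{-(\varrho\zeta-\Lambda)^2/2-(\varrho\zeta)^2/2}=e^{-\Lambda^2/4}e^{-(\varrho\zeta-\Lambda/2)^2}.$$
The integral of this bound is negligible. ∎

The explicit formula shows that $\kappa_r(1)=1$, $|\kappa_r|\le1$, $|\kappa_r'|\lessapprox r^{-2}$ and $|\kappa_r''|\lessapprox r^{-4}$. All three functions are negligible when $1-c^2\ge\varrho^2$. On the event of Lemma 12, for $l\ge1$, we obtain three facts.

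**(K1)** The kernels $\kappa_r(c_l(x,z))$ and $\kappa_r(c_l^\infty(x,z))$ are nonnegative, are negligible for $\|x-z\|\ge r$, and differ by $\tilde O(m^{-1/2})$. They exceed $1/2$ for $\|x-z\|\le r/\Lambda^C$, so their integrals in $z$ are $\tilde\Theta(r^D)$. The same holds for $c\kappa_r(c)$.

**(K2)** For every Hilbert-space-valued function $v$,
$$\mathbb E\Big\|\int\psi_r(w\cdot\hat\phi_l(z))v(z)\,dz\Big\|^2\lessapprox r^{D-1}\int\|v\|^2.$$
The same holds for $\chi_r$ with $r^{D-3}$ in place of $r^{D-1}$. To see this, expand the square. By (6) and Lemma 4, pairs with $\|z-z'\|\ge r$ contribute negligibly, and Cauchy–Schwarz bounds the rest.

**(K3)** The function
$$k_{r,z}(x)=\mathbb E\,\chi_r(w\cdot\hat\phi_l(z))\,\sigma(w\cdot\phi_l(x))=\|\phi_l(x)\|\,c_l(x,z)\,\kappa_r(c_l(x,z))$$
has gradient $\tilde O(1/r)$, and the gradient is negligible at distance at least $r$ from $z$. On a cap of radius $\rho\in[1/m,1]$ with $\rho\lesssim r$, the gradient oscillates by $\tilde O(\rho^{1/2}r^{-3/2})$.

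Indeed, $k_{r,z}=\Phi\circ\phi_l$, where $\Phi(v)=\|v\|c\kappa_r(c)$ and $c=\hat v\cdot\hat\phi_l(z)$. For $1/2\le\|v\|\le2$ we have $\|\nabla c\|\lesssim\sqrt{1-c^2}$ and $\|\nabla^2c\|\lesssim1$. Hence $\|\nabla\Phi\|\lessapprox r^{-1}$ and $\|\nabla^2\Phi\|\lessapprox r^{-2}$. By Lemma 12(3), $A_l^T\nabla\Phi(\phi_l)$ oscillates by $\tilde O(\rho^{1/2}/r+\rho/r^2)$. For $l=0$ the gradient bound also holds, and $k_{r,z}$ and its gradient are negligible at distance at least $r$ from $\pm z$.

## C Proofs for Section 3

Whenever we condition on earlier layers, we assume that they satisfy Lemma 12. In the setting of Proposition 3, (2) and (3) give $n\lessapprox\eta^{-D}\le m^2$.

### C.1 Proof of Lemma 5

By homogeneity we may work on a face of the cube. Take a dyadic $\ell_0\asymp\Lambda^{-C}$, with $C$ large. It suffices to treat $\ell\le\ell_0$, since larger cells cost a further factor of at most $1/\ell_0$.

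*Conditional variances.* Consider the centers $z_1,z_2,\dots$ of an axis-parallel row of cubes of side $t\ge T/m$ inside a cube of side $\ell_0$. Let $e$ be the direction of the row. We claim that w.o.p. over $W_1,\dots,W_l$, for all $i<k$,
$$\operatorname{dist}\big(\phi_l(z_k),\operatorname{span}\{\phi_l(z_j):j\le i\}\big)^2\gtrsim\tau^3,\qquad\tau=(k-i)t.\tag{7}$$
Put $p=\phi_{l-1}(z_i)$ and $\zeta=A_{l-1}(z_i)e$. By (6), $\phi_{l-1}(z_i+\ell_0e)$ has distance $\gtrsim\ell_0$ from the line $\mathbb Rp$. By (5), it equals $p+\ell_0\zeta+\tilde O(\ell_0^{3/2})$. So $\zeta$ has distance $\gtrsim1$ from $\mathbb Rp$, while $\|\zeta\|\lesssim1$ and $\|p\|\asymp1$.

It follows that a row $v$ of $W_l$ satisfies $v\cdot\zeta\ge3$, $-\tau\le v\cdot p\le0$ and (4) with probability $\gtrsim\tau$. W.o.p. there are $\gtrsim m\tau$ such rows. For each of them, $v\cdot\phi_{l-1}$ has slope at least $2$ along the row of cubes. The corresponding coordinate of $\phi_l$ therefore vanishes at $z_1,\dots,z_i$ and is at least $\tau\sqrt{2/m}$ at $z_k$. This proves (7).

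*Critical cubes.* By (4) there is a deterministic $G\lessapprox1$ such that w.o.p. $\nabla g=A_l^Tw$ oscillates by at most $Gt^{1/2}$ on every closed cube of side $t\ge1/m$. Call such a cube *critical* if $|g|\le DGt^{3/2}$ at its center.

By (7), given $g(z_1),\dots,g(z_i)$, the $k$th cube of a row is critical with probability $\tilde O((k-i)^{-3/2})$. The conditional expected number of later critical cubes is thus at most some integer $M\lessapprox1$. After any stopping time, the probability of seeing $2M$ more is at most $1/2$. Repeating this $\lceil\Lambda^2\rceil$ times shows that w.o.p. every row has $\tilde O(1)$ critical cubes. A cube of side $\ell$ then contains $\tilde O((\ell/t)^{D-1})$ critical cubes of side $t$.

*Noncritical cubes.* Suppose that $g$ vanishes somewhere on the closure of a noncritical cube of side $t$. Let $M'$ be the largest absolute value there of a partial derivative along the face. Comparing the zero with the center gives $M'\ge2Gt^{1/2}$. The maximizing derivative therefore has constant sign and size at least $M'/2$ on the cube.

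A subcube of side $\rho$ whose closure contains a zero has $|g|\le DM'\rho/2$ at its center. Each row in the maximizing direction has $O(1)$ such subcubes, so there are $O((t/\rho)^{D-1})$ in all.

Now fix a cube $Q$ of side $\ell$. Each subcube of side $\rho$ is critical or lies in a maximal noncritical subcube of $Q$. The latter is $Q$ itself or a child of a critical cube. Multiplying the two counts and summing over the $O(\Lambda)$ values of $t$ proves the lemma. ∎

We call $w$ *regular at level $l$* if it satisfies (4) and, when $l\ge1$, the conclusion of Lemma 5. From now on we condition only on earlier layers for which a Gaussian vector is regular w.o.p.

### C.2 Proof of Lemma 6

Condition on the data and on $\varphi=\phi_{L-3}$. Write $\sigma_w=\sigma(w\cdot\varphi)$. For a function $\xi$ of a Gaussian vector $v$, put $\mathcal H\xi=\mathbb E[\xi(v)\sigma_v]$ and $\|\xi\|^2=\mathbb E\xi(v)^2$.

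**Lemma 14.** *If $w$ is regular at level $L-3$, then $\sigma_w=\mathcal H\xi_w+e_w$ with $\|\xi_w\|^2\lessapprox s^{-D}$ and $\|e_w\|_\square^2\lessapprox s^{3-D}$.*

*Proof.* First let $L=3$, so that $\varphi(x)=x$. Take for $\xi_w$ the multiple of $\mathbf 1\{\|\hat v-\hat w\|\le s\}$ with $\mathbb E[\xi_w(v)v]=w$. Then $\|\xi_w\|^2\lessapprox s^{-D}$. The error $e_w$ has Lipschitz constant $\tilde O(1)$ and vanishes outside the band $|\hat w\cdot x|\le s$. This band meets $O(s^{1-D})$ blocks, and $\|e_w\|_B\lessapprox s$ on each of them.

Now let $L\ge4$. Write $\|y\|_2$ for the $L^2$ norm on the sphere. Let $P_r$ be the integral operator with kernel $Z_r^{-1}c\kappa_r(c)\mathbf 1\{\|x-z\|\le r\}$, where $c=c_{L-3}^\infty(x,z)$ and $Z_r$ is chosen so that $P_r1=1$. The kernel is nonnegative and depends only on $x\cdot z$. The $P_r$ are thus self-adjoint cont,ractions, and they commute because they are diagonal in spherical harmonics.

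Let $\tilde P_ry=Z_r^{-1}\int k_{r,z}\,y(z)\,dz$. By (K1), (K2) and Schur's test,
$$\|\tilde P_r-P_r\|\lessapprox m^{-1/2},\qquad\tilde P_ry=\mathcal H\xi\ \text{ with }\ \|\xi\|^2\lessapprox r^{-D-3}\|y\|_2^2.\tag{8}$$

Define $\Delta_\rho y(x)$ as the infimum, over linear forms $\ell$, of $\sup|y-\ell|+\rho\operatorname{Lip}(y-\ell)$ on the cap of radius $\rho$ about $x$. By symmetry $P_\rho$ multiplies linear forms by $1-O(\rho^2)$. This fact and (K3) give
$$|(I-P_\rho)y|\lesssim\Delta_\rho y+\rho^2|y|,\qquad\|\Delta_\rho\tilde P_ry\|_2\lessapprox(\rho/r)^{3/2}\|y\|_2\quad(1/m\le\rho\lesssim r).\tag{9}$$
Let $r_j=2^{-j}$ for $0\le j\le J$, where $r_J=s$, and define
$$[y]=\|y\|_2+\max_jr_j^{-3/2}\|(I-P_{r_j})y\|_2+s^{-3/2}\|\Delta_{\sqrt d\,s}\,y\|_2.$$

For $\rho\ge s$, (4) gives $\Delta_\rho\sigma_w(x)\lessapprox\rho^{3/2}$ if the cap contains no zero of $w\cdot\varphi$, and $\Delta_\rho\sigma_w(x)\lessapprox\rho$ otherwise. By Lemma 5 the second case occurs on a set of measure $\tilde O(\rho)$. Hence $[\sigma_w]\lessapprox1$.

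Given $y$, set
$$y_0=y,\qquad y_{j+1}=(I-P_{r_j}^2)y_j,\qquad\mathcal Py=\sum_{j\le J}\tilde P_{r_j}P_{r_j}y_j.$$
The operators $I-P_{r_j}^2$ are commuting contractions, so $\|y_j\|_2\lesssim\min\{\|y\|_2,r_j^{3/2}[y]\}$ for $j\le J+1$, with $r_{J+1}=s/2$. Also $y=\sum_{j\le J}P_{r_j}^2y_j+y_{J+1}$. By (8),
$$\mathcal Py=\mathcal H\xi\ \text{ with }\ \|\xi\|^2\lessapprox s^{-D}[y]^2,\qquad\|y-\mathcal Py\|_2\lessapprox s^{3/2}[y]+m^{-1/2}\|y\|_2.$$
We also have $[\mathcal Py]\lessapprox[y]$. For the $j$th summand, use (9) at scales $\rho\lesssim r_j$ and its $L^2$ bound at larger scales.

Apply this construction twice and put $e_w=(I-\mathcal P)^2\sigma_w$. Then $\sigma_w-e_w=\mathcal H\xi_w$ with $\|\xi_w\|^2\lessapprox s^{-D}$, and $[e_w]\lessapprox1$. Since $m\ge s^{-2}$, we get $\|e_w\|_2\lessapprox s^{3/2}+m^{-1}\lesssim s^{3/2}$.

A linear form satisfies $\|\ell\|_B\lesssim s^{-D/2}\|\ell\|_{L^2(B)}$, by equivalence of norms for affine functions on a cube. For every $x\in B$ it follows that
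$$\|e_w\|_B\lesssim\Delta_{\sqrt d\,s}\,e_w(x)+s^{-D/2}\|e_w\|_{L^2(B)}.$$
Square, average over $x\in B$ and sum over blocks to obtain $\|e_w\|_\square^2\lessapprox s^{3-D}$. ∎

*Proof of Lemma 6.* Fix $B$ and $z\in B$, and take $r=\Lambda^Cs$ with $C$ large. By Appendix B, $k_{r,z}\ge3/4$ on $B$ and $\|k_{r,z}\|_\square\lessapprox1$. Moreover $k_{r,z}=\mathcal H\xi_0$ with $\|\xi_0\|^2\lessapprox s^{-3}$.

Take $\lceil\Lambda^2\rceil$ disjoint batches of $m'\asymp m/\Lambda^2$ rows of $W_{L-2}$. Suppose that the current target is $\mathcal H\xi$, and let $\bar\xi$ be $\xi$ times the indicator of the regular vectors. For an unused batch $w_1,\dots,w_{m'}$, Lemma 14 gives
$$\mathcal H\xi-\frac1{m'}\sum_j\bar\xi(w_j)\sigma_{w_j}=\mathcal H\xi'+e+\mathcal H(\xi-\bar\xi),$$
where
$$\xi'=\mathbb E[\bar\xi(w)\xi_w]-\frac1{m'}\sum_j\bar\xi(w_j)\xi_{w_j},\qquad e=\mathbb E[\bar\xi(w)e_w]-\frac1{m'}\sum_j\bar\xi(w_j)e_{w_j}.$$
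Since $\|\sigma_w\|_\square\le m^C\|w\|$, Cauchy–Schwarz shows that $\|\mathcal H(\xi-\bar\xi)\|_\square$ is a negligible multiple of $\|\xi\|$.

Each $\|\cdot\|_B$ is, within a factor of two, the largest absolute value of at most $n^2$ linear functionals. Independence, Nemirovski's inequality on each block, and (3) therefore give
$$\mathbb E\|\xi'\|^2\lessapprox\|\xi\|^2/T,\qquad\mathbb E\|e\|_\square^2\lessapprox s^3\|\xi\|^2/T.$$
The sampled sum equals $q\cdot\phi$ for a vector $q$ with $\mathbb E\|q\|^2\lessapprox\|\xi\|^2$. By Markov's inequality, with probability at least $1/2$,
$$\|\xi'\|\le\tfrac12\|\xi\|,\qquad\|e\|_\square^2\lessapprox s^3\|\xi\|^2/T,\qquad\|q\|\lessapprox\|\xi\|.$$
In that case keep $q$ and replace $\xi$ by $\xi'$. Otherwise discard the batch.

Start from $\xi_0$. W.o.p. at least $\Lambda^2/4$ batches succeed, so the final target is negligible. The sum $q_B$ of the retained vectors satisfies $\|q_B\|^2\lessapprox s^{-3}$ and $\|q_B\cdot\phi-k_{r,z}\|_\square\lessapprox T^{-1/2}$. This error is at most $1/4$ when $C_0$ is large. ∎

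### C.3 Proof of Lemma 7

Fix bumps as in Lemma 6, and write $N=\eta^{-D}$ in this subsection.

*The norm.* Consider tuples $\mu$ consisting of a function $\mu_r\in L^2(\mathbb S^{d-1})$ for each dyadic $r\in[\eta,s]$ and a number $\mu_i$ for each data point. Give them the Hilbert norm
$$\|\mu\|^2=\sum_rr^{-D-1}\|\mu_r\|_2^2+\sum_i\mu_i^2/\delta_i.$$
With $Y_r=\int\kappa_r(c_{L-2}^\infty(x,z))\,dz$, define
$$\xi_B(u)=\sum_rY_r^{-1}\int_B\mu_r(z)\psi_r(u\cdot\hat\phi(z))\,dz+\sum_{x_i\in B}\mu_i\psi_{\delta_i}(u\cdot\hat\phi(x_i)),$$
$$(V\mu)_i=\sum_Bh_B(x_i)\,\mathbb E[\xi_B(u)\mathbf 1_u(x_i)].$$
On the coordinates $(\mu_i)$, the matrix of $V$ has diagonal entries at least $1/2$ and negligible off-diagonal entries, by (K1). So $V$ is onto, and the quotient Hilbert norm $\|y\|_*=\min\{\|\mu\|:V\mu=y\}$ satisfies
$$\|y\|_*^2\lesssim\sum_iy_i^2/\delta_i\le\|y\|^2/\delta.\tag{10}$$
For vectors $v_B$ in any Hilbert space,
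$$\mathbb E\Big\|\sum_B\xi_B(u)v_B\Big\|^2\lessapprox\|\mu\|^2\max_B\|v_B\|^2.\tag{11}$$
This follows from (K2) at each scale, Lemma 4 for the point terms, and Cauchy–Schwarz over the $O(\Lambda)$ scales.

*An auxiliary Hilbert norm.* For a set $S$, let $M(S)=\sum_{x_i\in S}1/\delta_i$. Summing (2) over dyadic $\epsilon$ shows that each fixed union $S$ of cells of side $\eta$ satisfies, w.o.p.,
$$M(S)\lessapprox N|S|/\eta+\max_{x_i\in S}1/\delta_i.\tag{12}$$

Choose a data point $x_Q$ in each occupied cell $Q$ of side $\ell\in[\eta,s]$. For a function $h$ on the data, set $\alpha_Q=h(x_Q)$ if $Q$ is a block, and $\alpha_Q=h(x_Q)-h(x_{Q'})$ otherwise, where $Q'$ is the parent of $Q$. Set $\alpha_i=h(x_i)-h(x_Q)$, where $Q$ is the cell of side $\eta$ containing $x_i$. On the data,
$$h=\sum_Q\alpha_Q\mathbf 1_Q+\sum_i\alpha_i\mathbf 1_{\{x_i\}}.$$
Let $\delta_Q$ be the least $\delta_i$ among data within distance $C_1\ell$ of $Q$, for a large constant $C_1$. Define
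$$\|h\|_\#^2=\sum_Q\pi_Q\alpha_Q^2+\sum_i\alpha_i^2/\delta_i,\qquad\pi_Q=N\ell^{D-1}+1/\delta_Q.$$
We claim that w.o.p., for all $h$,
$$\|h\|_\#^2\lessapprox R\|h\|_\square^2.\tag{13}$$

Fix a block $B$ and a side $\ell$. Each of the at most $(s/\ell)^D$ cells has $|\alpha_Q|\lesssim(\ell/s)\|h\|_B$. The terms $N\ell^{D-1}$ therefore contribute $O(Ns^{D-1})\|h\|_B^2$. By (2), applied to a neighborhood of $B$, the number of these cells with $\delta_Q\le\epsilon$ is
$$\lessapprox\min\{(s/\ell)^D,\ 1+(s\epsilon/\eta^2)^D\}\le1+(s/\ell)^{D-1}s\epsilon/\eta^2.$$
Summing over dyadic $\epsilon$ gives
$$(\ell/s)^2\sum_Q1/\delta_Q\lessapprox\delta^{-1}+Ns^{D-1}(\ell/s)(\eta/\ell)^{D-2}\le2R.$$
By (12), the point terms contribute $O((\eta/s)^2M(B))\|h\|_B^2\lessapprox R\|h\|_B^2$. This proves (13).

*Multiplication by an activation pattern.* For a cell $Q$ of side $\ell$ and dyadic $\rho\in[\eta,\ell]$, let $S_{Q,\rho}$ be the union of the cells of side $\eta$ within distance $4d\rho$ of
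$$\partial Q\cup\big(\overline Q\cap\{u\cdot\phi=0\}\big).$$
These sets do not depend on the data. Call $u$ *good* if it is regular at level $L-2$ and (12) holds for all of them. W.o.p. over the data and earlier layers, $u$ is good with overwhelming conditional probability. For good $u$,
$$|S_{Q,\rho}|\lessapprox\rho\ell^{D-1},\qquad(\eta/\rho)M(S_{Q,\rho})\lessapprox\pi_Q.\tag{14}$$
We show that every good $u$ satisfies
$$\|\mathbf 1_uh\|_*\lessapprox\|h\|_\#\quad\text{for all }h.\tag{15}$$

The point terms of $h$ are covered by (10). By Cauchy–Schwarz over scales, it suffices to fix $\ell$ and prove
$$\Big\|\sum_Q\alpha_Q\mathbf 1_{U_Q}\Big\|_*^2\lessapprox\sum_Q\pi_Q\alpha_Q^2,\qquad U_Q=Q\cap\{u\cdot\phi>0\},$$
with both sums over the cells of side $\ell$.

Using geodesic distance, let $t_{Q,\rho}=\min\{1,\operatorname{dist}(\cdot,U_Q^c)/\rho\}$. Put $\zeta_{Q,\ell}=t_{Q,\ell}$, and $\zeta_{Q,\rho}=t_{Q,\rho}-t_{Q,2\rho}$ for dyadic $\rho\in[\eta,\ell)$. Then
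$$\mathbf 1_{U_Q}=(\mathbf 1_{U_Q}-t_{Q,\eta})+\sum_\rho\zeta_{Q,\rho}.$$
The first term is bounded by $1$ and vanishes outside $Q\cap S_{Q,\eta}$, so (10) and (14) handle it.

Fix $\rho$. Each $\zeta_{Q,\rho}$ is bounded by $1$, is $O(1/\rho)$-Lipschitz, and vanishes outside $Q$. The $\rho$-neighborhood of its support lies in $S_{Q,\rho}$. Extend $1/h_B$ from the data in $B$ to a function $\iota_B$ on the sphere, bounded by $2$ and with Lipschitz constant $\tilde O(1/s)$. This is possible by Lipschitz extension followed by truncation.

Choose a dyadic $r\in[\eta,\rho]$ with $r\asymp\sqrt{\rho\eta}$. Let $\mu$ have the single nonzero component
$$\mu_r=\sum_B\iota_B\sum_{Q\subset B}\alpha_Q\zeta_{Q,\rho}.$$
Since $r^{D+1}\gtrsim\rho\eta^D$, the first bound in (14) gives
$$\|\mu\|^2\lessapprox r^{-D-1}\rho\ell^{D-1}\sum_Q\alpha_Q^2\lesssim\sum_Q\pi_Q\alpha_Q^2.$$

By (K1), the kernel $Y_r^{-1}\kappa_r(c_{L-2})$ is nonnegative, has mass $1+\tilde O(m^{-1/2})$, and is negligible beyond distance $r$. It reproduces $\iota_B\zeta_{Q,\rho}$ with error $\tilde O(r/\rho+m^{-1/2})=\tilde O(\sqrt{\eta/\rho})$ on $S_{Q,\rho}$, and with negligible error elsewhere. On the data, $|h_B|\lessapprox1$ and $h_B\iota_B\zeta_{Q,\rho}=\zeta_{Q,\rho}$ for $Q\subset B$. Up to a negligible multiple of $\sum|\alpha_Q|$, we therefore have
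$$\Big|(V\mu)_i-\sum_Q\alpha_Q\zeta_{Q,\rho}(x_i)\Big|\lessapprox\sqrt{\eta/\rho}\,\sum_Q|\alpha_Q|\mathbf 1_{S_{Q,\rho}}(x_i).$$
The sets $S_{Q,\rho}$ have bounded overlap. By (10) and (14), this error has squared $*$-norm $\tilde O(\sum\pi_Q\alpha_Q^2)$. Summing over $\rho$ proves (15).

*Conclusion.* Let $\|y\|_*=1$ and choose $\mu$ with $V\mu=y$ and $\|\mu\|=1$. Define $a(u)=\sum_B\xi_B(u)q_B$ for good $u$, and $a(u)=0$ otherwise. Without the truncation, $\mathbb EF_ua(u)$ would equal $y$. The truncation changes it negligibly, by Cauchy–Schwarz, (11) and $\|F_u\|\le m^C$. Next, (11) gives $\mathbb E\|a(u)\|^2\lessapprox s^{-3}$. Finally (15), (11) and (13) give
$$\mathbb E\|F_ua(u)\|_*^2\lessapprox\mathbb E\Big\|\sum_B\xi_B(u)h_B\Big\|_\#^2\lessapprox\max_B\|h_B\|_\#^2\lessapprox R.\qquad∎$$

### C.4 Proof of Lemma 8

Put $M_j=I/\alpha+F_j^*F_j/\beta$ and $Z_j=F_jM_j^{-1}F_j^*$. The singular value decomposition of $F_j$ gives $0\preceq Z_j\preceq\beta I$ and $Z_j\preceq\alpha F_jF_j^*$. For a unit vector $y$ and its associated $a$, Cauchy–Schwarz gives
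$$\tfrac14\le\big(\mathbb E\langle M_1^{1/2}a,M_1^{-1/2}F_1^*y\rangle\big)^2\le\mathbb E\langle M_1a,a\rangle\;\mathbb E\langle Z_1y,y\rangle\le2\,\mathbb E\langle Z_1y,y\rangle.$$
Thus $\mathbb EZ_1\succeq I/8$, and the matrix Chernoff bound finishes the proof. ∎

### C.5 Proof of Proposition 3

Condition on the data and the first $L-2$ layers as in Lemma 7, and on the output weights $v_j$. W.o.p. at least $k=\lceil m/2\rceil$ of these have $|v_j|\ge1/2$; relabel them as the first $k$. The corresponding rows $u_j$ of $W_{L-1}$ are still independent Gaussians.

Apply Lemma 8 in the norm $\|\cdot\|_*$, with $\alpha\lessapprox s^{-3}$ and $\beta\lessapprox m/T$. For large $C_0$ the failure probability is negligible. On its complement, every $y\in\mathbb R^n$ can be written as
$$y=k^{-1/2}\sum_{j\le k}F_{u_j}a_j,\qquad\sum_j\|a_j\|^2\le16\alpha\|y\|_*^2\lessapprox\frac{\|y\|^2}{\delta s^3}.$$
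The Jacobian maps row perturbations $a_j'$ to $\sqrt{2/m}\sum_jv_jF_{u_j}a_j'$. Taking $a_j'=\sqrt{m/(2k)}\,a_j/v_j$ shows that every $y$ has a preimage of squared norm $\tilde O(\|y\|^2/(\delta s^3))$. This is equivalent to $\lambda_{\min}(K)\gtrapprox\delta s^3$. ∎

### C.6 Proofs of Theorems 1 and 2

Fix $C_0$; powers of $T$ may now be absorbed in $\lessapprox$. Put $N=\delta^{-D}$ for Theorem 1 and $N=n$ for Theorem 2. Let $\eta$, and then $s$, be the largest dyadic numbers with
$$\eta\le\min\{N^{-1/D},T^{-2}\},\qquad s\le T^{-1}(1+\eta^{-D}/m)^{-1/(D-1)}.$$
Then $\eta^{-D}s^{D-1}\le m/T$ and $s\gtrapprox(1+N/m)^{-1/(d-2)}$.

We check that $\eta\le s$ and $s^{-D}\le m/T$. If $\eta^{-D}\le m$, both follow from $s\ge1/(4T)$. Otherwise $\eta^{-D}\asymp N\gtrsim m$, and the width condition gives
$$m\eta\gtrsim N^{D/(2D-1)-1/D}\ge N^{1/6},\qquad(N/m)^{D/(D-1)}\le m\Lambda^{-2C}.$$
The first bound implies $s/\eta\gtrsim T^{-1}(m\eta)^{1/(D-1)}\to\infty$. The second implies $s^{-D}\le m/T$ for large $C$. In both cases we also get $1/\eta\le\eta^{-D}s^{D-1}\le m/T$.

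*Theorem 1.* The data are $\eta$-separated, so every $\delta_i$ equals $\eta$ and each cell of side $\eta$ holds $O(1)$ points. Hence (2) holds. Proposition 3, with $\eta$ in place of $\delta$, gives $\lambda_{\min}(K)\gtrapprox\eta s^3\gtrapprox\lambda$. ∎

*Theorem 2.* Since $n\le\eta^{-D}$, w.o.p. every cell of side $\eta$ holds at most $\Lambda^2$ points. This gives (2) for $\epsilon=\eta$.

For $\epsilon<\eta$, reveal the points in order. Call a point a *hit* if it falls within $\epsilon$ of an earlier point that lies within $\eta$ of $S$. As long as no cell is overfull, a hit has conditional probability $\tilde O(|S|\eta^{-D}\epsilon^D)$. So w.o.p. there are $\tilde O(1+|S|(\epsilon/\eta^2)^D)$ hits. Every point counted in (2) lies within $\epsilon$ of a hit, and each hit accounts for $\tilde O(1)$ points. The data are therefore $\eta$-spread.

By a union bound over pairs, the data are $n^{-2/D}/\Lambda$-separated with probability $1-O(\Lambda^{-2})$. Proposition 3 applies with $\delta=\min\{\eta,n^{-2/D}/\Lambda\}$ and gives the lower bound.

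For the upper bound, if the first $i$ points are $\epsilon$-separated, with $\epsilon\le2$, the next falls within $\epsilon$ of one of them with probability $\gtrsim i\epsilon^D$. Hence w.o.p. some pair is at distance $\tilde O(n^{-2/D})$. Now apply (16) below. ∎

## D Proof of Theorem 9

We work on the events of Lemmas 12 and 13, which do not involve the data. They give $\|\nabla f(x)\|\lesssim1$ and, for $i\ne k$,
$$\lambda_{\min}(K)\le\tfrac12\|\nabla f(x_i)-\nabla f(x_k)\|^2\lessapprox\|x_i-x_k\|+1/m.\tag{16}$$

### D.1 Proof of Lemma 11

Let $z$ be the center of the cap, and let $I_l$ index the entries of $\Sigma_l$ that are nonconstant on it. For $x$ in the cap, $\phi_l(x)$ differs from $\sqrt{2/m}\,\Sigma_l(z)W_l\phi_{l-1}(x)$ by a vector supported on $I_l$. By induction and Lemma 12(2), the values of $\phi_l$ on the cap span a space of dimension $\tilde O(ms)$. Applying the same argument downward to (1) gives this bound for $b_l$.

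For each layer write
$$b_l(x)\otimes\phi_{l-1}(x)=b_l(z)\otimes\phi_{l-1}(x)+(b_l(x)-b_l(z))\otimes A_{l-1}(z)x+\mathcal R_l(x),$$
$$\mathcal R_l(x)=(b_l(x)-b_l(z))\otimes(\phi_{l-1}(x)-A_{l-1}(z)x).$$
Since $A_{l-1}(z)$ has rank at most $d$, the first two terms range over a space of dimension $\tilde O(ms)$. Thus $\nabla f(x)-\mathcal R(x)$ lies in a fixed space $E$ with $\dim E\lessapprox ms$, where $\mathcal R=(\mathcal R_l)_l$.

For a pair $x,x'$ at distance at most $\rho$,
$$\begin{aligned}\mathcal R_l(x)-\mathcal R_l(x')={}&(b_l(x)-b_l(x'))\otimes(\phi_{l-1}(x)-A_{l-1}(z)x)\\&+(b_l(x')-b_l(z))\otimes\big(\phi_{l-1}(x)-\phi_{l-1}(x')-A_{l-1}(z)(x-x')\big).\end{aligned}$$
By Lemma 13 and (5), its squared norm is $\tilde O(\rho s^3+s^2\rho^2)=\tilde O(\rho s^3)$.

Suppose that there are $k\ge2\dim E$ disjoint pairs $(x_p,x_p')$. The vectors $\alpha\in\mathbb R^k$ for which the $E$-parts cancel in $\sum_p\alpha_p(\nabla f(x_p)-\nabla f(x_p'))$ form a subspace of dimension at least $k/2$. Averaging over an orthonormal basis of this subspace, we find a unit vector $\alpha$ in it with
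$$2\lambda_{\min}(K)\le\Big\|\sum_p\alpha_p(\mathcal R(x_p)-\mathcal R(x_p'))\Big\|^2\le\frac2k\sum_p\|\mathcal R(x_p)-\mathcal R(x_p')\|^2\lessapprox\rho s^3.\qquad∎$$

### D.2 Proofs of Theorem 9 and Corollary 10

If $n>Lm^2$, there are more points than parameters and $\lambda_{\min}(K)=0$. Otherwise partition the sphere into at most $n/2$ sets of diameter at most $\rho=Cn^{-1/D}$, with $C$ large enough that $\rho\ge1/m$. Pairing points within these sets gives at least $n/4$ disjoint pairs.

Put $s=(\Lambda^{C'}m/n)^{1/(D-1)}$ with $C'$ large. If $s>1$, then $n\lessapprox m$ and (16) proves the theorem. If $s\le1$, then $n\le Lm^2$ implies $s\ge2\rho$. Averaging over centers, some cap of radius $s/2$ contains the first points of $\gtrsim ns^D=\Lambda^{C'}ms$ pairs. The concentric cap of radius $s$ contains these pairs entirely. Lemma 11 gives
$$\lambda_{\min}(K)\lessapprox\rho s^3\lessapprox n^{-1/(d-1)}(m/n)^{3/(d-2)},$$
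which proves Theorem 9.

For Corollary 10 it remains to show that $\lambda_{\max}(K)\asymp n$. The trace of $K$ is $O(n)$. Conversely, $K$ dominates the Gram matrix of the vectors $\phi_{L-1}(x_i)$, whose entries are nonnegative. A constant fraction of the data lies in one cap of small constant radius, where these entries are at least $1/2$ by Lemma 12. The Rayleigh quotient of the all-ones vector is therefore $\gtrsim n$. ∎
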